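\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}

\title[Optimal response at finite size]{Optimal Response for Hyperbolic Systems under perturbations of small finite size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a mixing axiom A attractor of a $C^3$ diffeomorphism of a closed $M$-dimensional manifold, with positive unstable dimension, and a $C^3$ observable whose differential is not identically zero on the attractor. The usual optimal response problem maximizes the derivative of the expectation of the observable. We maximize the expectation itself, over all perturbations in a ball of small radius $\eps$ of the Sobolev space $H^p$.

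We first show that the linear response exists for $C^{1,\alpha}$ perturbations, for every $\alpha>0$. Hence for $p>1+M/2$ maximizers exist and, after rescaling, converge to the optimal infinitesimal perturbation. Suppose moreover that the diffeomorphism is $C^{3,\kappa}$ for some $\kappa>0$, and that $p$ is an integer or the unstable dimension is at least two. Our main result is that the global maximizer is then unique, is of class $C^3$, and is the limit of an iteration of linear problems which gains a factor $O(\eps)$ at each step. The threshold $1+M/2$ cannot be lowered: for $p\le 1+M/2$, every ball contains a perturbation which turns any given periodic orbit of the attractor into a sink.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature review}

The long-time averages of a chaotic system can be steered by small changes of its dynamics, and it is natural to ask which change of a given size is the most effective. For uniformly hyperbolic attractors these averages depend differentiably on the map. Ruelle \cite{Ru97} proved that the dependence is $C^{r-2}$ on the space of $C^r$ diffeomorphisms, $r\ge3$, and computed the derivative, called the linear response. See \cite{KKPW,Co} for earlier results on entropies and \cite{GL} for the transfer operator approach.

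The optimal response problem asks for the direction of perturbation which maximizes this derivative. It was solved for Markov chains in \cite{ADF}, for kernel operators in \cite{AFG}, and for expanding circle maps in \cite{FG}. Recent works treat stochastic differential equations \cite{DFGJN} and data-driven computations \cite{FGP}.

Our starting point is the work of Galatolo and Ni \cite{GN} on axiom A attractors. They prove that the response operator is bounded in the $C^{1,\alpha}$ norm for some $\alpha$. They deduce that the optimal direction is unique in a strictly convex subset of a Hilbert space which is continuously mapped into the $C^3$ vector fields. For the Sobolev space $H^p$ on an $M$-dimensional manifold, they require $p\ge4+\lfloor M/2\rfloor$. They leave open whether the linear response actually exists for $C^{1,\alpha}$ perturbations. Froyland and Phalempin \cite{FP} treat Anosov maps of the two-torus with $C^5$ perturbations, and prove the convergence of a numerical scheme.

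In these works the objective is a linear functional. A perturbation applied to a real system has a finite size, and its effect on the averages is nonlinear. As far as we know, the existence and uniqueness of the best perturbation of finite size has not been studied for deterministic hyperbolic systems. This is the subject of the present paper.

We differentiate the averages by the classical method of \cite{KKPW,Co,Ru97}, which combines structural stability with the analyticity of the pressure. That the solution of the linear problem can be smoother than the constraint requires was observed for circle maps in \cite{FG}. Our main step is a gain of regularity of this kind for the nonlinear problem, where it is not known beforehand that the objective is differentiable at the maximizer.

\subsection{Main results}\label{s:main}

Throughout the paper, $\cM$ is a closed $C^\infty$ Riemannian manifold of dimension $M$, and $f$ is a $C^3$ diffeomorphism with a mixing axiom A attractor $K$ of unstable dimension $u\ge1$. The physical measure is $\mu$, and $\Phi\in C^3(\cM)$ is the observable. A vector field $X$ defines a perturbed map
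\begin{equation}\label{e:fX}
f_X(x)=\exp_{f(x)}X(f(x)),\qquad\text{or, on a flat torus,}\qquad f_X=f+X.
\end{equation}
All our results hold for both kinds of perturbation. If $X$ is small in $C^{1,\alpha}$, then $f_X$ has an attractor near $K$ with a unique physical measure $\mu_X$. We set
\[
J(X):=\int\Phi\,d\mu_X,
\]
and we look for the solutions of
\begin{equation}\label{e:prob}
J(X_\eps)=\max\{J(X):\|X\|_{H^p}\le\eps\},\qquad \|X_\eps\|_{H^p}\le\eps .
\end{equation}

The first result (Proposition \ref{p:diff}) settles the question left open in \cite{GN}. For all $0<\alpha'<\alpha<1$, the response operator $\cR$ is bounded on $C^{1,\alpha}$, and for small $X$
\[
|J(X)-J(0)-\cR(X)|\le C\|X\|_{C^{1,\alpha}}^{1+\alpha'}.
\]
Hence the infinitesimal theory of \cite{GN} holds for every Hilbert space continuously mapped into $C^{1,\alpha}$, and it gives the first order of the finite problem (Proposition \ref{p:gen}). The operator $\cR$ is null only when $d\Phi\equiv0$ on $K$. We exclude this case, and for $p>1+M/2$ we denote by $X_{opt}$ the maximizer of $\cR$ on the unit ball of $H^p$.

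The main result is Theorem \ref{t:main}. Suppose that $f\in C^{3,\kappa}$ for some $\kappa>0$, and that
\begin{equation}\label{e:p}
p>1+\frac M2,\qquad p\ge2+\frac{M-u}2 .
\end{equation}
Then, for all small $\eps$, \emph{the nonlinear problem \eqref{e:prob} has exactly one solution}. This solution is $C^3$, although its competitors need not be $C^2$, and $X_\eps=\eps X_{opt}+O(\eps^2)$. It can be computed by solving a sequence of linear problems (Proposition \ref{p:algo}).

The second inequality in \eqref{e:p} follows from the first when $u\ge2$ or when $2p$ is an integer. So for integer $p$, as in \cite{GN}, our condition is
\[
p\ge2+\lfloor M/2\rfloor ,
\]
which is two derivatives less than was required there for the linearized problem.

The threshold $1+M/2$ is sharp in the following sense (Proposition \ref{p:sharp}). For $p\le1+M/2$, arbitrarily small balls of $H^p$ contain perturbations which create sinks. Unless $\Phi$ is cohomologous to a constant on $K$, the resulting physical measures increase the average of $\Phi$ by an amount which does not tend to zero with $\eps$.

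When $u=1$ and $1+M/2<p<(3+M)/2$, or when $f$ is only $C^3$, we obtain the existence of solutions and the convergence $X_\eps/\eps\to X_{opt}$, but we do not claim uniqueness.

\section{Review on structural stability and equilibrium states}\label{s:review}

In this section we rewrite $J$ as a smooth function of H\"older data on the fixed set $K$. We denote by $\|\cdot\|_\beta$ the norm of $C^\beta(K)$, and by $C$ constants which may change from line to line. We use the following classical facts.

\smallskip
\noindent\textbf{(F1)} (Structural stability, \cite[Chapters 6, 18, 19]{KH}.) There are $C,\beta_0>0$ and $\lambda<1<b$ with the following properties. Every $g$ in a $C^1$ neighborhood of $f$ has a mixing attractor $K_g$, with local product structure at a uniform scale. Its splitting $V^u\oplus V^s$ depends continuously on $g$, and
\[
\|Dg^{-n}|_{V^u}\|,\ \|Dg^n|_{V^s}\|\le C\lambda^n,\qquad\|Dg^{\pm1}\|\le b.
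\]
There is a homeomorphism $h:K\to K_g$ with $g\circ h=h\circ f$ and $\|h\|_{\beta_0}\le C$, and $h\to\mathrm{id}$ uniformly as $g\to f$. The splitting of $f$ is H\"older continuous.

\smallskip
\noindent\textbf{(F2)} (Physical measures, \cite{Bo,CLP}; see also \cite{Bk}.) If moreover $g\in C^{1,\alpha}$, then $K_g$ carries a unique physical measure, the equilibrium state of $-\log J^u$, where $J^u=|\det Dg|_{V^u}|$. Its conditional measures on local unstable discs have densities, whose values at $y$ and $z$ have ratio $\prod_{k\ge1}J^u(g^{-k}z)/J^u(g^{-k}y)$. This ratio is bounded uniformly for $g$ in a $C^{1,\alpha}$ neighborhood of $f$.

\smallskip
\noindent\textbf{(F3)} (Thermodynamic formalism, \cite{Bo,Ru78,PP}.) For $0<\beta<1$, the equilibrium state $\nu$ of a potential $\varphi\in C^\beta(K)$ is a real analytic function of $\varphi$, with values in the dual of $C^\beta(K)$. The derivative of $\nu(\psi)$ in the direction $\dot\varphi$ is $\sum_{n\in\Z}\Cov_\nu(\psi\circ f^n,\dot\varphi)$, and
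\[
|\Cov_\nu(\psi\circ f^n,\dot\varphi)|\le C\zeta^{|n|}\|\psi\|_\beta\|\dot\varphi\|_\beta,\qquad \zeta<1 .
\]
For a fixed Markov partition, the measure of a cylinder over the times $|k|\le n$ lies within a factor $C$ of $\exp\sum_{|k|\le n}(\varphi(f^kx)-\mathrm{Pr}(\varphi))$. Here $x$ is any point of the cylinder and $\mathrm{Pr}$ is the pressure. The constants are locally uniform in $\varphi$.

\smallskip
To work with vector valued functions, we embed $\cM$ isometrically in some $\R^N$. Let $\pi$ be a smooth retraction of a tubular neighborhood onto $\cM$. We extend every function on $\cM$ to $\R^N$ by composing it with $\pi$ and multiplying by a fixed cutoff equal to $1$ near $\cM$. The extension of $f_X$ is denoted by $G_X:\R^N\to\R^N$, and that of $\Phi$ again by $\Phi$.

Both maps in \eqref{e:fX} have the form $f_X=E(f,X\circ\tau)$, where $E$ is $C^\infty$ and $\tau$ is $f$ or the identity. Thus
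\[
Z_XY:=\partial_tG_{X+tY}|_{t=0}\quad\text{is the extension of}\quad \partial_2E(f,X\circ\tau)\,(Y\circ\tau).
\]
If $f\in C^r$, $r\ge1$, then $X\mapsto G_X$ and $X\mapsto\partial_2E(f,X\circ\tau)$ are smooth maps from $C^r$ to $C^r$, with derivatives bounded on bounded sets.

Fix $0<\alpha<1$. We take $0<\beta<\alpha\beta_0$ small and put $\alpha':=\alpha-\beta/\beta_0$. By the choice of $\beta$, we can make $\alpha'$ as close to $\alpha$ as we wish.

\begin{lemma}\label{l:comp}
Let $h_1,h_2:K\to\R^N$ range in a bounded subset of $C^{\beta_0}$, and let $w=h_2-h_1$. For functions $F$ on $\R^N$,
\begin{align*}
\|F\circ h_1\|_\beta&\le C\|F\|_{C^\alpha},\\
\|F\circ h_2-F\circ h_1\|_\beta&\le C\|F\|_{C^\alpha}\|w\|_\infty^{\alpha'},\\
\|F\circ h_2-F\circ h_1\|_\beta&\le C\|F\|_{C^{1,\alpha}}\|w\|_\beta,\\
\|F\circ h_2-F\circ h_1-(DF\circ h_1)w\|_\beta&\le C\|F\|_{C^{1,\alpha}}\|w\|_\beta^{1+\alpha'}.
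\end{align*}
\end{lemma}

\begin{proof}
The first bound holds because $F\circ h_1$ is $\alpha\beta_0$-H\"older. The increment of $F\circ h_2-F\circ h_1$ between two points at distance $t$ is at most
\[
C\|F\|_{C^\alpha}\min(\|w\|_\infty^\alpha,t^{\alpha\beta_0})\le C\|F\|_{C^\alpha}\|w\|_\infty^{\alpha'}t^\beta ,
\]
which gives the second. For the last two, apply the first two to $DF$ in the identity $F\circ h_2-F\circ h_1=\int_0^1DF(h_1+sw)\,w\,ds$.
\end{proof}

Let $A_0=DG_0|_K$. For a matrix valued function $A$ on $K$, define
\[
L_Aw:=w\circ f-Aw,\qquad w:K\to\R^N.
\]
The inverse of $L_A$ plays the role of the shadowing operator in \cite{GN}.

\begin{lemma}\label{l:lin}
If $\beta$ is small, there is $\rho_0>0$ such that the following holds on the ball $\cV=\{A:\|A-A_0\|_\beta<2\rho_0\}$.
\begin{enumerate}
\item The operator $L_A$ is invertible on $C^\beta$. The cocycle $A$ over $f$ has a unique continuous invariant bundle $V_A$ close to $V^u$, and $\varphi_A:=-\log|\det A|_{V_A}|$ belongs to $C^\beta$.
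\item Let $\nu_A$ be the equilibrium state of $\varphi_A$. Then $L_A^{-1}$, $\varphi_A$ and $\nu_A$ are analytic in $A$, and their derivatives of each order are bounded on $\cV$.
\item The operators $L_A^{-1}$ and $\dot A\mapsto D\varphi_A[\dot A]$ are bounded in the norm of $L^1(\nu)$, uniformly in $A\in\cV$ and in the $f$-invariant probability $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an operator admissible if it is bounded in $C^\beta$, in $C^0$, and uniformly in all the spaces $L^1(\nu)$. Multiplication by a $C^\beta$ function and composition with $f^{\pm1}$ are admissible.

The splitting $\R^N=V^u\oplus\hat V^s$, where $\hat V^s=V^s\oplus\ker D\pi$, is H\"older and $A_0$-invariant. Let $P^u,P^s$ be its projections. The only bounded solution of $L_{A_0}w=y$ is
\[
w(x)=\sum_{n\ge1}A_0^{n-1}P^sy(f^{-n}x)-\sum_{n\ge0}A_0^{-n-1}P^uy(f^nx).
\]
Here $y(z)$ is split at the point $f(z)$, and the powers of $A_0$ are taken along the orbit. This has the form $\sum_na_n\,(y\circ f^n)$, where $\|a_n\|_\infty\le C\lambda^{|n|}$ and a fixed H\"older norm of $a_n$ grows at most exponentially. By interpolation, $\sum_n\|a_n\|_\beta\,b^{\beta|n|}<\infty$ for small $\beta$. So $L_{A_0}^{-1}$ is admissible. The Neumann series gives all the claims on $L_A^{-1}$.

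Write $A$ in blocks with respect to the splitting. The graph of a section $\Gamma:V^u\to\hat V^s$ is $A$-invariant exactly when
\[
\mathcal F(A,\Gamma):=(\Gamma\circ f)(A^{uu}+A^{us}\Gamma)-A^{su}-A^{ss}\Gamma=0.
\]
The map $\mathcal F$ is polynomial and vanishes at $(A_0,0)$. At this point $\partial_\Gamma\mathcal F$ is the operator $\dot\Gamma\mapsto(\dot\Gamma\circ f)A_0^{uu}-A_0^{ss}\dot\Gamma$. Its inverse is a series of the form above, so it is admissible. The implicit function theorem gives an analytic solution $A\mapsto\Gamma_A\in C^\beta$, which is also the only small solution in $C^0$.

By the Neumann series, $(\partial_\Gamma\mathcal F)^{-1}$ remains admissible at $(A,\Gamma_A)$. Hence so is $D\Gamma_A=-(\partial_\Gamma\mathcal F)^{-1}\partial_A\mathcal F$. The number $\varphi_A(x)$ is an analytic function of $A(x)$, $\Gamma_A(x)$ and $V^u(x)$, so $\varphi_A$ is analytic and $D\varphi_A$ is admissible. By (F3), $\nu_A$ is analytic. Finally, a convergent power series has bounded derivatives of each order on a fixed smaller ball.
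\end{proof}

We also take $\rho_0$ so small that the constants in (F3) are uniform on $\cV$. Let $h_X$ be the conjugacy associated with $f_X$. By (F1) and Lemma \ref{l:comp}, there is an open ball $\cU$ around $0$ in $C^{1,\alpha}$ such that
\[
\|DG_X\circ h-A_0\|_\beta<\rho_0
\]
whenever $X,X_1,X_2\in\cU$ and $h$ is a convex combination of $h_{X_1}$ and $h_{X_2}$. Put $A_X=DG_X\circ h_X$. If $\cU$ is small, $V_{A_X}(x)$ is the unstable space of $f_X$ at $h_X(x)$, by the uniqueness in Lemma \ref{l:lin}. Therefore (F2) gives
\begin{equation}\label{e:J}
\mu_X=(h_X)_*\nu_{A_X},\qquad J(X)=\nu_{A_X}(\Phi\circ h_X).
\end{equation}

\section{Existence and regularity of the Linear Response operator}

\subsection{The response to $C^{1,\alpha}$ perturbations}

Let $q=(A,Q,\psi,\omega)$ be a quadruple of $C^\beta$ functions on $K$, where $A\in\cV$, the values of $Q$ are linear maps from vectors to matrices, $\psi$ is scalar, and $\omega$ is a covector. For a vector function $y$ and a matrix function $y'$ define
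\begin{equation}\label{e:ell}
\ell_q(y,y'):=\nu_A(\omega\,L_A^{-1}y)+\sum_{n\in\Z}\Cov_{\nu_A}\big(\psi\circ f^n,\ D\varphi_A[\,y'+Q\,L_A^{-1}y\,]\big).
\end{equation}
By (F3), the series is the derivative of $A\mapsto\nu_A(\psi)$ in the direction $y'+QL_A^{-1}y$. For $X\in\cU\cap C^{2,\alpha}$ put
\[
q_X=(DG_X,D^2G_X,\Phi,D\Phi)\circ h_X,\qquad j_XY=(Z_XY,\,D(Z_XY))\circ h_X,
\]
and
\[
\cR_X(Y):=\ell_{q_X}(j_XY),\qquad \cR:=\cR_0 .
\]
By Lemmas \ref{l:comp} and \ref{l:lin}, $\cR_X$ is a bounded linear functional on $C^{1,\alpha}$.

\begin{proposition}\label{p:diff}
The function $J$ is continuous on $\cU$. If $X\in\cU\cap C^{2,\alpha}$ and $X+Y\in\cU$, then
\[
|J(X+Y)-J(X)-\cR_X(Y)|\le C\|Y\|_{C^{1,\alpha}}^{1+\alpha'},
\]
where $C$ depends on $X$ only through a bound on $\|X\|_{C^{2,\alpha}}$.
\end{proposition}

\begin{remark*}
In particular $\gamma\mapsto J(\gamma Y)$ has derivative $\cR(Y)$ at $0$, for every $Y\in C^{1,\alpha}$. So $\cR$ does not depend on the choices made, and on $C^3$ it is the response operator of \cite{Ru97,GN}.
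\end{remark*}

\begin{proof}
Let $X_1,X_2\in\cU$ and $w=h_{X_2}-h_{X_1}$. Subtracting the two conjugacy equations, we get
\[
L_{\bar A}w=(G_{X_2}-G_{X_1})\circ h_{X_2},\qquad \bar A=\int_0^1DG_{X_1}(h_{X_1}+sw)\,ds\in\cV.
\]
Hence
\begin{equation}\label{e:hlip}
\|h_{X_2}-h_{X_1}\|_\beta\le C\|X_2-X_1\|_{C^{1,\alpha}}.
\end{equation}
By Lemma \ref{l:comp}, $A_X$ and $\Phi\circ h_X$ are continuous functions of $X$ with values in $C^\beta$. So $J$ is continuous, by \eqref{e:J}.

Now take $X_1=X$ and $X_2=X+Y$, and let $t=\|Y\|_{C^{1,\alpha}}$. Write $q_X=(A,Q,\psi,\omega)$ and $j_XY=(y,y')$. The difference $W=G_{X+Y}-G_X$ is $O(t)$ in $C^{1,\alpha}$, and $W-Z_XY$ is $O(t^2)$ there. Lemma \ref{l:comp} and \eqref{e:hlip} give the following expansions in $C^\beta$:
\begin{align*}
L_Aw&=(G_X\circ h_{X+Y}-G_X\circ h_X-Aw)+W\circ h_{X+Y}=y+O(t^{1+\alpha'}),\\
A_{X+Y}-A&=(DG_X\circ h_{X+Y}-DG_X\circ h_X)+DW\circ h_{X+Y}\\
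&=Qw+y'+O(t^{1+\alpha'}),\\
\Phi\circ h_{X+Y}-\psi&=\omega w+O(t^{1+\alpha'}).
\end{align*}
In the second expansion we applied the fourth bound of Lemma \ref{l:comp} to $DG_X$, but only the second bound to $DW$. This is why $Y$ needs one derivative less than $X$.

The first expansion gives $w=L_A^{-1}y+O(t^{1+\alpha'})$. The claim now follows from Taylor's formula for the smooth function $(A,\psi)\mapsto\nu_A(\psi)$.
\end{proof}

\begin{lemma}\label{l:null}
The operator $\cR$ vanishes on all $C^\infty$ vector fields if and only if $d\Phi\equiv0$ on $K$.
\end{lemma}

\begin{proof}
If $d\Phi\equiv0$ on $K$, then $\Phi$ is constant on each unstable manifold, and these are dense in $K$. So $\omega=0$ and $\psi$ is constant in \eqref{e:ell}, and $\cR=0$.

Otherwise, since $\mu$ has support $K$, there is a smooth field $V$ with $\int d\Phi(V)\,d\mu\ne0$. Let $\Psi_t$ be its flow. As $f$ is $C^3$, we have $\Psi_t\circ f\circ\Psi_{-t}=f_{X_t}$ with $X_t=tY+o(t)$ in $C^2$. The physical measure of this map is $(\Psi_t)_*\mu$, so Proposition \ref{p:diff} gives $\cR(Y)=\int d\Phi(V)\,d\mu\ne0$. We conclude by the density of smooth fields in $C^2$.
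\end{proof}

\subsection{The response to localized perturbations}

A perturbation supported in a small ball has a small effect, because orbits seldom visit the ball. We need this to hold uniformly near $f$, and also for the variation of $\cR_X$ with $X$. The following lemma is proved in Appendix \ref{s:balls}.

\begin{lemma}\label{l:balls}
There is $d\in(u,M)$, independent of $\alpha$ and $\beta$, such that after reducing $\rho_0$ and $\cU$ we have
\begin{equation}\label{e:balls}
\nu_A\big(h_X^{-1}B(x,r)\big)\le Cr^d
\end{equation}
for all $A\in\cV$, $X\in\cU$, $x\in\cM$ and $r>0$. Moreover, for $t>(M-d)/2$ and smooth tensor fields $Y$ on $\cM$,
\begin{equation}\label{e:trace}
\int|Y|\circ\tau\circ h_X\,d\nu_A\le C\|Y\|_{H^t}.
\end{equation}
\end{lemma}

For functions on $K$ and $0<\eta<1$, set
\[
\|y\|_*:=\sup_{A\in\cV}\int|y|\,d\nu_A,\qquad[y]_\eta:=\|y\|_*^{1-\eta}\|y\|_\beta^\eta .
\]
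Note that $\|y\|_*\le[y]_\eta\le\|y\|_\beta$.

\begin{lemma}\label{l:loc}
Let $0<\eta<1$, and let $\psi,\omega$ range in a bounded subset of $C^\beta$. Then
\begin{equation}\label{e:loc1}
|\ell_q(y,y')|\le C\big((1+\|Q\|_\beta)[y]_\eta+[y']_\eta\big).
\end{equation}
If $q_1,q_2$ range in a bounded set and their first components are within $\rho_0$ of $A_0$, then for $j=(y,y')$
\begin{equation}\label{e:loc2}
|\ell_{q_1}(j)-\ell_{q_2}(j)|\le C\|q_1-q_2\|_\beta\,[j]_\eta .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\Cov_{\nu_A}(\psi\circ f^n,z)|\le2\|\psi\|_\infty\|z\|_*$. Taking a geometric mean with the bound in (F3), we obtain
\[
\sum_n|\Cov_{\nu_A}(\psi\circ f^n,z)|\le C\sum_n\zeta^{\eta|n|}[z]_\eta\le C[z]_\eta .
\]
By Lemma \ref{l:lin}, $L_A^{-1}$ and $D\varphi_A$ are bounded both for $\|\cdot\|_*$ and for $\|\cdot\|_\beta$. Estimating separately the contributions of $y$ and $y'$ to \eqref{e:ell}, we get \eqref{e:loc1}.

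For \eqref{e:loc2}, let $q$ lie on the segment from $q_1$ to $q_2$ and let $\|\dot q\|_\beta=1$. Put $F(s)=\ell_{q+s\dot q}(j)$ for $|s|<\rho_0$. By \eqref{e:loc1}, $\|F\|_\infty\le C[j]_{\eta/2}$. By Lemma \ref{l:lin}(2), $\|F^{(k)}\|_\infty\le C_k\|j\|_\beta$ for every $k$. The Landau--Kolmogorov inequality on an interval states that
\[
|F'(0)|\le C_k\big(\|F\|_\infty+\|F\|_\infty^{1-1/k}\|F^{(k)}\|_\infty^{1/k}\big).
\]
Choosing $k$ with $(1-\eta/2)(1-1/k)\ge1-\eta$, we get $|F'(0)|\le C[j]_\eta$. It remains to integrate along the segment.
\end{proof}

For $0<r\le1$, we call \emph{$r$-bump} a smooth vector field $Y$ supported in a ball of radius $r$ and such that $\|Y\|_{C^k}\le r^{-k}$ for $0\le k\le3$. We also set
\[
\cS:=\{X:\|X\|_{C^{3,\alpha}}\le\rho_1\},
\]
where $\rho_1>0$ is any number so small that $\cS$ lies in $\cU$ and in the unit ball of $C^{2,\alpha}$.

\begin{proposition}\label{p:bump}
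Let $d'<d$. If $X\in\cU$ and $\|X\|_{C^{2,\alpha}}\le1$, then
\begin{equation}\label{e:b1}
|\cR_X(Y)|\le Cr^{d'-1}\qquad\text{for every $r$-bump }Y.
\end{equation}
Suppose $f\in C^{3,\alpha}$. Let $X_1,X_2\in\cS$ and $e=\|X_1-X_2\|_{C^{2,\alpha}}$. Then
\begin{align}
|\cR_{X_1}(Y)-\cR_{X_2}(Y)|&\le Ce\,\|Y\|_{C^{2,\alpha}}&&\text{for every }Y\in C^{2,\alpha},\label{e:b2}\\
|\cR_{X_1}(Y)-\cR_{X_2}(Y)|&\le Ce\,r^{d'-2}&&\text{for every $r$-bump }Y.\label{e:b3}
\end{align}
\end{proposition}

\begin{proof}
If $Y$ is an $r$-bump, then $j_XY$ is bounded by $C/r$ and vanishes outside the preimage by $h_X$ of a ball of radius $Cr$. So $\|j_XY\|_*\le Cr^{d-1}$ by \eqref{e:balls}, while $\|j_XY\|_\beta\le Cr^{-2}$. Then \eqref{e:loc1} with a small $\eta$ gives \eqref{e:b1}.

For the other bounds we write
\[
\cR_{X_1}(Y)-\cR_{X_2}(Y)=(\ell_{q_{X_1}}-\ell_{q_{X_2}})(j_{X_1}Y)+\ell_{q_{X_2}}(\Delta),\qquad\Delta=j_{X_1}Y-j_{X_2}Y .
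\]
The maps $G_{X_i}$ are bounded in $C^{3,\alpha}$, and they differ by $O(e)$ in $C^{2,\alpha}$. The same is true of the coefficients $\partial_2E(f,X_i\circ\tau)$ of $Z_{X_i}$. By \eqref{e:hlip} and Lemma \ref{l:comp},
\[
\|q_{X_1}-q_{X_2}\|_\beta\le Ce,\qquad\|\Delta\|_\beta\le Ce\|Y\|_{C^{2,\alpha}},\qquad\|\Delta\|_\infty\le Ce\|Y\|_{C^2}.
\]
With Lemma \ref{l:loc}, this proves \eqref{e:b2}.

If $Y$ is an $r$-bump, then $\Delta$ vanishes outside the union of the preimages by $h_{X_1}$ and $h_{X_2}$ of a ball of radius $Cr$. Since $A$ and $X$ are independent in \eqref{e:balls}, we get $\|\Delta\|_*\le Ce\,r^{d-2}$. Also $\|\Delta\|_\beta\le Ce\,r^{-3}$. Lemma \ref{l:loc} with a small $\eta$ gives \eqref{e:b3}.
\end{proof}

\section{Existence and characterization of the optimal finite perturbation}

In Section \ref{s:gen} we prove existence and first order asymptotics for general sets of perturbations. In Section \ref{s:sob} we prove uniqueness for Sobolev balls.

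\subsection{A general setup}\label{s:gen}

We follow the framework of \cite{GN}, with $C^{1,\alpha}$ in place of $C^3$. Let $\cH$ be a Hilbert space and let $I:\cH\to C^{1,\alpha}(\cM,T\cM)$ be linear and bounded, for some $0<\alpha<1$. Let $P\subset\cH$ be nonempty, bounded, closed and convex. Put $R=\cR\circ I$, and let $v\in\cH$ be the Riesz representative of $R$. Recall that $P$ is strictly convex if the open segment between any two distinct points of $P$ lies in the relative interior of $P$.

\begin{proposition}\label{p:gen}
Let $0<\alpha'<\alpha$.
\begin{enumerate}
\item The response $R$ has a maximizer in $P$. It is unique if $P$ is strictly convex and $R$ is not constant on $P$.
\item For small $\eps$, the function $J\circ I$ has a maximizer in $\eps P$, and
\[
\max_{\eps P}J\circ I=J(0)+\eps\max_PR+O(\eps^{1+\alpha'}).
\]
\item If $P$ is the unit ball and $v\neq0$, then the maximizer of $R$ is $X_{opt}=v/\|v\|_\cH$, and every maximizer $X_\eps$ in \textup{(2)} satisfies $\|X_\eps/\eps-X_{opt}\|_\cH\le C\eps^{\alpha'/2}$.
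\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) is the convexity argument of \cite{AFG,GN}. The set $P$ is weakly compact, and a linear function which is maximal at a relatively interior point is constant on $P$.

The map $I$ is compact into $C^{1,\alpha/2}$. By Proposition \ref{p:diff} with exponent $\alpha/2$, the function $J\circ I$ is weakly sequentially continuous on $\eps P$ for small $\eps$. So it attains its maximum. The expansion follows from Proposition \ref{p:diff} at $X=0$, with exponent $\alpha$.

In case (3), that proposition also gives $R(X_\eps)\ge\eps\|v\|_\cH-C\eps^{1+\alpha'}$. Therefore
\[
\|X_\eps/\eps-X_{opt}\|_\cH^2\le2-\frac{2R(X_\eps)}{\eps\|v\|_\cH}\le C\eps^{\alpha'}.\qedhere
\]
\end{proof}

\subsection{Uniqueness in a Sobolev ball}\label{s:sob}

We now take $\cH=H^p(\cM,T\cM)$, with scalar product and norm
\[
\langle X,Y\rangle=\langle\Lambda^{2p}X,Y\rangle_{L^2},\qquad\|X\|=\langle X,X\rangle^{1/2}.
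\]
Here $\Lambda^{2p}$ is any positive definite, self-adjoint, classical elliptic pseudodifferential operator of order $2p$. This includes $(1+\nabla^*\nabla)^p$ for real $p$. For integer $p$ it includes the weighted products $\sum_{l\le p}C_l\int\nabla^lX\cdot\nabla^lY$, with $C_l>0$, used in \cite{GN}.

We use three standard facts (see \cite{Se} and \cite[Chapter 13]{Ta}).
\begin{itemize}
\item The root $\Lambda$ has discrete spectrum and smooth eigenfields, and $\|\Lambda^tX\|_{L^2}$ is equivalent to the $H^t$ norm for every $t$.
\item The space $H^t$ embeds compactly in $C^{k,\alpha}$ when $t>k+\alpha+M/2$.
\item For all real $\sigma$, the operator $\Lambda^{-2p}$ is bounded from the Zygmund space $C_*^\sigma=B^\sigma_{\infty,\infty}$ to $C_*^{\sigma+2p}$. Moreover $C_*^{k+\alpha}=C^{k,\alpha}$.
\end{itemize}

\begin{theorem}\label{t:main}
Suppose that $f\in C^{3,\kappa}$ for some $\kappa\in(0,1)$, that $d\Phi\not\equiv0$ on $K$, and that $p$ satisfies \eqref{e:p}. Let $v$ be the $H^p$ representative of $\cR$ and $X_{opt}=v/\|v\|$. There are $\alpha,\eps_0,C>0$ such that, for $0<\eps\le\eps_0$, the problem \eqref{e:prob} has a unique solution $X_\eps$. It satisfies
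\[
\|X_\eps\|=\eps,\qquad\|X_\eps\|_{C^{3,\alpha}}\le C\eps,\qquad\|X_\eps-\eps X_{opt}\|\le C\eps^2,
\]
and
\[
\big|J(X_\eps)-J(0)-\eps\|v\|\big|\le C\eps^2 .
\]
\end{theorem}

\begin{remark*}
For $p>3+M/2$, the bound \eqref{e:b2} shows that $J$ has a Lipschitz gradient near $0$, and uniqueness follows at once from Lagrange multipliers. In the range \eqref{e:p}, a maximizer is a priori only $C^{1,\alpha}$, so Proposition \ref{p:diff} does not even provide a derivative of $J$ there. We will first gain one derivative by comparing the maximizer with its frequency truncations. Only then will we use the Euler--Lagrange equation.
\end{remark*}

For the rest of this section and the next one, we assume the hypotheses of Theorem \ref{t:main}. Since $d>u$, condition \eqref{e:p} allows us to fix
\begin{equation}\label{e:alpha}
0<\alpha<\min\{\kappa,\ p-1-M/2,\ 2p+d-M-4\}.
\end{equation}
For $X\in\cU\cap C^{2,\alpha}$, let $v_X=\Lambda^{-2p}\cR_X$ be the $H^p$ representative of $\cR_X$. Thus $v_0=v$, and $v\ne0$ by Lemma \ref{l:null}.

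\begin{lemma}\label{l:smooth}
If $X\in\cU$ and $\|X\|_{C^{2,\alpha}}\le1$, then $\|v_X\|_{C^{3,\alpha}}\le C$. If $X_1,X_2\in\cS$, then
\[
\|v_{X_1}-v_{X_2}\|_{C^{2,\alpha}}+\|v_{X_1}-v_{X_2}\|\le C\|X_1-X_2\|_{C^{2,\alpha}}.
\]
\end{lemma}

\begin{proof}
If a distribution $T$ satisfies $|T(Y)|\le c\,r^{M+\sigma}$ for all $r$-bumps, then $\|T\|_{C_*^\sigma}\le Cc$. Indeed, localize $T$ to a chart. By a partition of unity at scale $r$, each translate of the Littlewood--Paley kernel of frequency $1/r$ is $r^{-M}$ times a linear combination of $r$-bumps, with coefficients bounded in $\ell^1$. So the corresponding dyadic block of $T$ is bounded by $Cc\,r^\sigma$.

Take $d'=4+M+\alpha-2p$, which is smaller than $d$ by \eqref{e:alpha}. Let $e=\|X_1-X_2\|_{C^{2,\alpha}}$. Then \eqref{e:b1} and \eqref{e:b3} give
\[
\|\cR_X\|_{C_*^{3+\alpha-2p}}\le C,\qquad\|\cR_{X_1}-\cR_{X_2}\|_{C_*^{2+\alpha-2p}}\le Ce .
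\]
Applying $\Lambda^{-2p}$, we obtain the two H\"older estimates. Finally, by \eqref{e:b2},
\[
\|v_{X_1}-v_{X_2}\|^2=(\cR_{X_1}-\cR_{X_2})(v_{X_1}-v_{X_2})\le Ce^2 .\qedhere
\]
\end{proof}

We next replace the constraint by a quadratic cost. Fix $r_0>0$ such that the ball $\{\|X\|\le r_0\}$ is contained in $\cU$.

\begin{proposition}\label{p:pen}
For all small $\theta>0$, the function
\[
J_\theta(X):=J(X)-\frac{\|X\|^2}{2\theta}
\]
has exactly one maximizer in $\{\|X\|\le r_0\}$. It is the unique solution in $\cS$ of the equation $X=\theta v_X$.
\end{proposition}

\begin{proof}
A maximizer exists, because $J$ is weakly sequentially continuous and the norm is weakly lower semicontinuous. Let $X$ be any maximizer. The constants below do not depend on $X$ or $\theta$. Comparison with $0$ and Proposition \ref{p:diff} give $\|X\|^2\le2\theta(J(X)-J(0))\le C\theta\|X\|$. So $\|X\|\le C\theta$, and $X$ is an interior point for small $\theta$.

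\smallskip
\emph{Step 1: high frequencies have a small effect on $J$.}
For $k\ge0$, let $\Pi_k$ be the spectral projector of $\Lambda$ on $[0,2^k]$; it is orthogonal in $H^p$. The fields $Y_k=\Pi_{k+1}X-\Pi_kX$ satisfy, for each fixed $t$,
\[
\|Y_k\|_{H^t}\le C2^{k(t-p)}\|Y_k\|.
\]
Let $X'$ lie on the segment from $\Pi_kX$ to $\Pi_{k+1}X$. Then $X'$ is smooth and $\|X'\|\le\|X\|$, so $X'\in\cU$. Also
\[
\|X'\|_{C^{2,\alpha}}\le C\|X'\|_{H^{p+1}}\le C2^k.
\]
The derivative $D^2G_{X'}$ is affine in the second derivatives of $X'$, with coefficients bounded in $C^\alpha$. Hence the component $Q$ of $q_{X'}$ satisfies $\|Q\|_\beta\le C2^k$.

By \eqref{e:p} and $d>u$, we can choose $t$ with $(M-d)/2<t<p-2$. Write $j_{X'}Y_k=(y,y')$. Applying \eqref{e:trace} to $Y_k$ and $\nabla Y_k$, we get
\[
2^k\|y\|_*+\|y'\|_*\le C\big(2^k\|Y_k\|_{H^t}+\|Y_k\|_{H^{t+1}}\big)\le C2^{-k(p-1-t)}\|Y_k\|.
\]
By Lemma \ref{l:comp} and the Sobolev embedding,
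\[
2^k\|y\|_\beta+\|y'\|_\beta\le C\big(2^k\|Y_k\|_{H^{p-1}}+\|Y_k\|\big)\le C\|Y_k\|.
\]
Choose $\eta$ so small that $\gamma:=(1-\eta)(p-1-t)>1$. Then \eqref{e:loc1} gives
\[
|\cR_{X'}(Y_k)|\le C2^{-\gamma k}\|Y_k\|.
\]
By Proposition \ref{p:diff}, $J$ is differentiable along the segment. By the mean value theorem, $|J(\Pi_{k+1}X)-J(\Pi_kX)|$ obeys the same bound. Summing over $k\ge n$ and using the continuity of $J$, we obtain
\begin{equation}\label{e:tail}
|J(X)-J(\Pi_nX)|\le C2^{-\gamma n}\|X-\Pi_nX\|.
\end{equation}

\smallskip
\emph{Step 2: the maximizer gains one derivative.}
Since $J_\theta(X)\ge J_\theta(\Pi_nX)$,
\[
\|X-\Pi_nX\|^2=\|X\|^2-\|\Pi_nX\|^2\le2\theta\big(J(X)-J(\Pi_nX)\big).
\]
With \eqref{e:tail}, this gives $\|Y_n\|\le\|X-\Pi_nX\|\le C\theta\,2^{-\gamma n}$. As $\gamma>1$,
\[
\|X\|_{C^{2,\alpha}}^2\le C\|X\|_{H^{p+1}}^2\le C\Big(\|X\|^2+\sum_{n\ge0}4^n\|Y_n\|^2\Big)\le C\theta^2 .
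\]

\smallskip
\emph{Step 3: the Euler--Lagrange equation.}
Proposition \ref{p:diff} now applies at $X$. So $J_\theta$ is differentiable at this interior maximum, and $X=\theta v_X$. For small $\theta$, Lemma \ref{l:smooth} gives $\|X\|_{C^{3,\alpha}}\le C\theta$, hence $X\in\cS$. By the same lemma, two solutions $X_1,X_2\in\cS$ of this equation satisfy
\[
\|X_1-X_2\|_{C^{2,\alpha}}\le C\theta\|X_1-X_2\|_{C^{2,\alpha}},
\]
so they coincide when $C\theta<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:smooth}, we can choose $\rho_1$ so that $\|v\|/2\le\|v_X\|\le2\|v\|$ on $\cS$. Define
\[
T_\eps(X):=\eps\,\frac{v_X}{\|v_X\|},\qquad X\in\cS.
\]
By the same lemma, $\|T_\eps(X)\|_{C^{3,\alpha}}\le C\eps$ and
\begin{equation}\label{e:contr}
\|T_\eps(X_1)-T_\eps(X_2)\|_{C^{2,\alpha}}+\|T_\eps(X_1)-T_\eps(X_2)\|\le C\eps\|X_1-X_2\|_{C^{2,\alpha}}.
\end{equation}
The set $\cS$ is complete for the $C^{2,\alpha}$ distance, by the Arzel\`a--Ascoli theorem. For small $\eps$, the map $T_\eps$ is therefore a contraction of $\cS$, with a fixed point $X_\eps$.

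We have $\|X_\eps\|=\eps$ and $X_\eps=\theta v_{X_\eps}$, where $\theta=\eps/\|v_{X_\eps}\|\le C\eps$. By Proposition \ref{p:pen}, $X_\eps$ is the only maximizer of $J_\theta$. Hence, if $\|X\|\le\eps\le r_0$ and $X\ne X_\eps$,
\[
J(X)<J(X_\eps)-\frac{\eps^2-\|X\|^2}{2\theta}\le J(X_\eps).
\]
So $X_\eps$ is the unique solution of \eqref{e:prob}.

Since $T_\eps(0)=\eps X_{opt}$, the bound \eqref{e:contr} gives $\|X_\eps-\eps X_{opt}\|\le C\eps^2$. Finally, for some $s\in(0,1)$,
\[
J(X_\eps)-J(0)=\langle v_{sX_\eps},X_\eps\rangle=\langle v,X_\eps\rangle+O(\eps^2)=\eps\|v\|+O(\eps^2).\qedhere
\]
\end{proof}

\section{An algorithm for the optimal finite perturbation}

The proof of Theorem \ref{t:main} is constructive. Let $\{b_i\}$ be an orthonormal basis of $H^p$ made of smooth fields. Starting from $X^{(0)}=0$, define
\[
v^{(k)}=\sum_i\cR_{X^{(k)}}(b_i)\,b_i,\qquad X^{(k+1)}=\eps\,\frac{v^{(k)}}{\|v^{(k)}\|}.
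\]
This is the conditional gradient method \cite{FW} with full steps. The first iterate is $\eps X_{opt}$, the perturbation computed in \cite{GN}. Each further step solves the same kind of linear problem for the map $f_{X^{(k)}}$. All these maps are $C^3$, so the fast adjoint response algorithm \cite{Ni} applies to them. The next statement concerns the exact iteration.

\begin{proposition}\label{p:algo}
Under the assumptions of Theorem \ref{t:main}, for small $\eps$ and all $k\ge1$,
\[
\|X^{(k)}-X_\eps\|\le(C\eps)^{k+1},\qquad0\le J(X_\eps)-J(X^{(k)})\le(C\eps)^{2k+1}.
\]
In particular, $\eps X_{opt}$ misses the global maximum by $O(\eps^3)$.
\end{proposition}

\begin{proof}
We have $X^{(k)}=T_\eps^k(0)$. By \eqref{e:contr}, the difference $D_k=X_\eps-X^{(k)}$ is bounded by $(C\eps)^{k+1}$ both in $C^{2,\alpha}$ and in $H^p$.

By the mean value theorem, $J(X_\eps)-J(X^{(k)})=\langle v_{X'},D_k\rangle$ for some $X'$ between $X^{(k)}$ and $X_\eps$. By Lemma \ref{l:smooth}, replacing $v_{X'}$ by $v_{X_\eps}$ makes an error of at most $(C\eps)^{2k+2}$. Since $X^{(k)}$ and $X_\eps$ both have norm $\eps$,
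\[
\langle v_{X_\eps},D_k\rangle=\frac{\|v_{X_\eps}\|}\eps\langle X_\eps,D_k\rangle=\frac{\|v_{X_\eps}\|}{2\eps}\|D_k\|^2\le(C\eps)^{2k+1}.\qedhere
\]
\end{proof}

\section{When $p\le1+M/2$}

In this range small balls of $H^p$ leave the hyperbolic class, even if we only allow smooth fields which are small in $C^0$. Let $\Phi_{\max}$ be the maximum of $\int\Phi\,d\nu$ over the $f$-invariant probabilities $\nu$ on $K$.

\begin{proposition}\label{p:sharp}
Let $0\le p\le1+M/2$ and $\eps>0$. For every periodic orbit $O\subset K$ there is a $C^\infty$ field $X$, with $\|X\|_{H^p}+\|X\|_{C^0}\le\eps$, such that $f_X$ is a diffeomorphism and $O$ is an attracting periodic orbit of $f_X$.

Consequently the supremum of $\int\Phi\,d\nu$, over such $X$ and over the physical measures $\nu$ of $f_X$ supported in $K$, is at least $\Phi_{\max}$. Moreover $\Phi_{\max}>J(0)$, unless $\Phi$ is cohomologous to a constant on $K$.
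\end{proposition}

\begin{remark*}
The basin of the sink may be small, and we do not claim that $f_X$ has no other physical measure. The construction combines Smale's surgery at a periodic point \cite{Sm} with the classical logarithmic cutoff for the critical Sobolev exponent.
\end{remark*}

\begin{proof}
Use normal coordinates centered at $z\in O$. Let $\chi\ge0$ be smooth, radial, nonincreasing in $|x|$, equal to $1$ near $0$, and supported in the unit ball. For $0<c<1$ and large $n$, set
\[
X(x)=(m(x)-1)\,x,\qquad m(x)=1-\frac cn\sum_{k=n+1}^{2n}\chi(2^kx).
\]
Radial lines are geodesics, so $\exp_xX(x)=m(x)x$. This is a diffeomorphism, because $m$ is positive, radial and nondecreasing in $|x|$. It fixes $z$, has derivative $(1-c)\,\mathrm{Id}$ there, and is the identity near the other points of $O$. If $l$ is the period, then $Df_X^l(z)=(1-c)Df^l(z)$. We fix $c$ so close to $1$ that this is a contraction.

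Clearly $\|X\|_{C^0}\to0$ as $n\to\infty$. Let $V(x)=\chi(x)x$ and $a(\xi)=|\xi|^{M+1}|\hat V(\xi)|$, so that $a(\xi)\le C\min(|\xi|,|\xi|^{-1})$. Then
\[
|\xi|^{M+1}|\hat X(\xi)|\le\frac1n\sum_{k=n+1}^{2n}a(2^{-k}\xi)\le\frac Cn .
\]
The measure $|\xi|^{-M}d\xi$ is invariant under dilations, hence
\[
\int|\xi|^{M+2}|\hat X(\xi)|^2\,d\xi\le\frac C{n^2}\sum_{k=n+1}^{2n}\int a(2^{-k}\xi)\frac{d\xi}{|\xi|^M}\le\frac Cn .
\]
So $X\to0$ in $H^{1+M/2}$, and therefore in $H^p$.

For additive perturbations on the torus, use the field $Df(z)X$. Since $|x||\nabla m|\le C/n$, the derivative of the perturbed map on the support of $X$ is $m\,Df(z)+o(1)$. So for large $n$ this map is a local diffeomorphism homotopic to $f$, hence a diffeomorphism. Its derivative along $O$ is the same as before.

The uniform measure on a sink is physical, and periodic measures are dense among the invariant probabilities on $K$ \cite{Si}. This gives the lower bound $\Phi_{\max}$. Finally, by (F3), the average of $\Phi$ for the equilibrium state of $\varphi_{A_0}+t\Phi$ has derivative $\sum_n\Cov_\mu(\Phi\circ f^n,\Phi)$ at $t=0$. This is positive unless $\Phi$ is cohomologous to a constant \cite[Chapter 4]{PP}, which proves the last claim.
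\end{proof}

\appendix

\section{The measure of small balls}\label{s:balls}

\begin{proof}[Proof of Lemma \ref{l:balls}]
It is enough to consider small $r$. We first estimate $\mu_X$. Let $g=f_X$, fix a small $\rho>0$, and let $W^u_\rho(z)$ be the set of points whose backward orbit stays within $\rho$ of that of $z\in K_g$.

By the local product structure, there is a uniform $\rho'\in(0,\rho)$ with the following property. Every Borel set $S\subset K_g$ of diameter at most $\rho'$ lies in a box of disjoint unstable discs of uniform size, each contained in some $W^u_\rho(z)$. By (F2),
\begin{equation}\label{e:cond}
\mu_X(S)\le C\sup_z\vol_u\big(S\cap W^u_\rho(z)\big),
\end{equation}
uniformly in $X\in\cU$, where $\vol_u$ is the volume on unstable manifolds.

Let $B=B(x,r)\cap K_g$, and let $n$ be the largest integer with $2rb^n\le\rho'$. The sets $g^{-k}B$, for $0\le k\le n$, have diameter at most $\rho'$. So if $y,y'\in g^{-n}B\cap W^u_\rho(z)$, then $g^ny'\in W^u_{2\rho}(g^ny)$. In other words, $g^n$ maps $g^{-n}B\cap W^u_\rho(z)$ into the intersection of $B$ with a single local unstable manifold. This manifold is a graph of bounded slope, so the intersection has volume at most $Cr^u$. By invariance, \eqref{e:cond} and (F1),
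\[
\mu_X(B)=\mu_X(g^{-n}B)\le C\lambda^{un}r^u\le Cr^{d_0},\qquad d_0:=u+u\,\frac{\log(1/\lambda)}{\log b}.
\]
Such a bound for a probability on $\cM$ forces $d_0\le M$. Fix any $d\in(u,d_0)$.

We now compare $\nu_A$ with $\nu_{A_X}$. Consider the cylinders $\mathcal C$ over the times $|k|\le n$ of a fixed Markov partition of $K$. Their images by $h_X$ have diameter at most $C\lambda^{\beta_0n}$, which is less than $r$ for some $n\le C\log(1/r)$. We have $\|\varphi_A-\varphi_{A_X}\|_\infty\le C\rho_0$, and the pressure is $1$-Lipschitz in the sup norm. So (F3) gives
\[
\nu_A(\mathcal C)\le Cr^{-C\rho_0}\nu_{A_X}(\mathcal C),
\]
with constants which do not increase when $\rho_0$ is reduced. Distinct cylinders overlap in null sets. Summing over those which meet $h_X^{-1}B(x,r)$, we obtain
\[
\nu_A\big(h_X^{-1}B(x,r)\big)\le Cr^{-C\rho_0}\mu_X(B(x,2r))\le Cr^{d_0-C\rho_0}.
\]
This proves \eqref{e:balls} for small $\rho_0$.

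For \eqref{e:trace} we may assume $t<M/2$, and work in a chart with a scalar function $Y$. The measure $\sigma=(\tau\circ h_X)_*\nu_A$ satisfies $\sigma(B(x,r))\le Cr^d$. Write $Y=\mathcal G_t*w$, where $\mathcal G_t>0$ is the Bessel kernel and $\|w\|_{L^2}\le C\|Y\|_{H^t}$. Then $\int|Y|\,d\sigma\le\|w\|_{L^2}\|\mathcal G_t*\sigma\|_{L^2}$, and
\[
\|\mathcal G_t*\sigma\|_{L^2}^2=\iint\mathcal G_{2t}(x-y)\,d\sigma(x)\,d\sigma(y)\le C\iint|x-y|^{2t-M}\,d\sigma(x)\,d\sigma(y).
\]
The last integral is uniformly bounded because $M-2t<d$.
\end{proof}

\end{document}
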